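\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\sloppy

\title{Near-Optimal Power Allocation for Boosting Classifiers with Noisy Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide a transmit-power budget among base classifiers whose decisions reach a weighted voter over Gaussian channels. Known allocations for this model minimize proxies of the error probability. We give a deterministic polynomial-time approximation scheme for the error probability itself. Let $S$ be the total signal-to-noise ratio (SNR) and let $P^*$ be the least error probability achievable on a given data set. For every fixed $\epsilon>0$, the scheme meets the budget and attains error probability at most $Q(Q^{-1}(P^*)-\epsilon\sqrt S)$. This holds for all voting coefficients, data sets, noise levels, and budgets. For identical channels, constant margins, and a large enough constant SNR per channel, it attains $(P^*)^{1-\epsilon}$. By comparison, the Markov, Chernoff, and Gaussian proxies can lose a factor $(T-1)/2$ in the error exponent with $T$ base classifiers. Unless $\mathrm{P}=\mathrm{NP}$, the running time cannot be polynomial in $1/\epsilon$, and the additive guarantee cannot be made multiplicative on all instances.
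\end{abstract}

\section{Introduction}

A boosting algorithm such as AdaBoost~\cite{Freund1997} produces base classifiers $f_1,\ldots,f_T$ with values in $\{+1,-1\}$ and positive coefficients $\boldsymbol{\alpha}=(\alpha_1,\ldots,\alpha_T)$. It labels an input $\vect{x}$ by
\begin{equation}\label{eq:vote}
f(\vect{x})=\sign\left(\sum_{t=1}^{T}\alpha_t f_t(\vect{x})\right).
\end{equation}
When the base classifiers run on separate devices, some of their decisions are flipped on the way to the voter. More transmit power makes a flip less likely, but the total power is limited.

Kim, Cassuto, and Varshney~\cite{Kim2019} introduced the resulting allocation problem. Since the error probability did not appear amenable to optimization, they replaced it by a proxy $\sum_t\beta_tp_t$. Here $p_t$ is the flip probability of channel $t$, and the importance metric $\beta_t$ is $\alpha_t$, $e^{s\alpha_t}-1$, or $\alpha_t^2$. The first two choices come from upper bounds on the probability that noise changes the vote~\cite[Theorems 1 and 2]{Kim2019}. Their allocation theorem~\cite[Theorem 7]{Kim2019} minimizes any such proxy by means of the Lambert W function. Later work~\cite{Kim2023} formulates convex programs for both power and rate. To our knowledge, no efficient allocation has been proved close to optimal for the actual error probability.

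In this paper, we construct such an allocation. Let $Q$ be the Gaussian tail function. A vote with error probability $P\le 1/2$ is as reliable as one antipodal symbol received at SNR $Q^{-1}(P)^2$. If the channels share a total SNR of $S$, then $Q^{-1}(P)\le\sqrt S$. Our main result, Theorem~\ref{thm:main}, finds in polynomial time a feasible allocation with
\begin{equation}\label{eq:intro}
\frac{Q^{-1}(P)}{\sqrt S}\ \ge\ \frac{Q^{-1}(P^*)}{\sqrt S}-\epsilon ,
\end{equation}
where $P^*$ is the optimum and $\epsilon>0$ is any constant. Errors may be measured against the true labels or against the noise-free vote. The bound covers low SNR, where $P^*$ is near $1/2$, as well as high SNR, where $P^*$ may be exponentially small. We also show that the earlier allocations violate \eqref{eq:intro}, and that two natural strengthenings of \eqref{eq:intro} are NP-hard.

Our problem differs from that of real-valued ensembles over noisy channels. Ben-Hur \emph{et al.}~\cite{BenHur2023} tune gains and aggregation coefficients by a gradient method applied to the error probability, and \cite{BenHur2024} treats regression. Richman and Mannor~\cite{Richman2016} allocate resources to the noisy features of a linear classifier. In these models the noise is added to a linear score. Here each channel output is quantized before the vote, and we seek a guarantee relative to the global optimum. Allocations based on the J-divergence in distributed detection~\cite{ZhangPoor2008}, or on influences in inexact computing~\cite{Augustine2023}, optimize other criteria.

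Our problem is also related to stochastic optimization with threshold events. Approximation schemes are known for fault-tolerant storage~\cite{Daskalakis2014} and stochastic knapsack~\cite{De2018}, and Chernoff bounds give safe convex approximations of chance constraints~\cite{Nemirovski2006}. Those works choose coefficients or items whose distributions are given. We choose the distributions, and a single choice must serve many data points. More power for a base classifier helps on the points where it is right and hurts on the others.

Several of our tools have earlier sources. The lower bound on tail probabilities follows the tilting method of Shannon, Gallager, and Berlekamp~\cite{Shannon1967}. Separating large coefficients from small ones is standard for threshold functions~\cite{Servedio2007,Daskalakis2014}. Enumerating the mistakes of an online learner appears in \cite{Zhang2002,Diakonikolas2020}, and our entropy argument adds branching to the analysis of totally corrective boosting~\cite{Warmuth2006}. The low-SNR case uses low-rank approximation of polynomials, as in \cite{delaVega2005}.

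Section~\ref{sec:model} describes the model. Section~\ref{sec:proxy} introduces a proxy that is accurate from both sides. Section~\ref{sec:allocation} states the main theorem and the algorithm. Section~\ref{sec:limits} compares it with importance metrics and establishes computational limits, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Noisy Voting Model}\label{sec:model}

\subsection{Weighted Vote over Gaussian Channels}

We use the model of \cite{Kim2019}, normalized so that $\sum_t\alpha_t=1$. Classifier $t$ transmits $r_tf_t(\vect{x})$, the channel adds independent $\mathcal{N}(0,\sigma_t^2)$ noise, and the voter takes the sign $\widehat f_t(\vect{x})$ of the result. We describe an allocation by the SNRs $\rho_t=r_t^2/\sigma_t^2$. The flip probability is $p_t=Q(\sqrt{\rho_t})$, and we write
\begin{equation}
m(\rho)=1-2Q(\sqrt\rho),\qquad m_t=m(\rho_t).
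\end{equation}

We are given data points $\vect{x}_1,\ldots,\vect{x}_N$ with reference labels $y_n\in\{\pm1\}$. Put $u_{n,t}=y_nf_t(\vect{x}_n)$. On the $n$-th point, the signs $Y_t=y_n\widehat f_t(\vect{x}_n)$ are independent with means $u_{n,t}m_t$. We denote their law by $\Pr_n$. With ties broken by a fair coin, the error probability is
\begin{align}
P(\brho)=\frac1N\sum_{n=1}^N\Big[&\Pr\nolimits_n\Big(\sum_t\alpha_tY_t<0\Big)\nonumber\\
&+\frac12\Pr\nolimits_n\Big(\sum_t\alpha_tY_t=0\Big)\Big].
\end{align}

\begin{remark}[Reference Labels]
If $y_n=f(\vect{x}_n)$, then $P$ is the mismatch probability of \cite{Kim2019}. If the $y_n$ are the true labels, then $P$ is the classification error probability. As in \cite{Kim2019}, both are averages over the given data set.
\end{remark}

For a power budget $\mathcal{C}>0$ and a total SNR $S>0$, the feasible set is
\begin{equation}\label{eq:feasible}
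\cR=\Big\{\brho\ge0:\ \sum_t\sigma_t^2\rho_t\le\mathcal{C},\ \sum_t\rho_t\le S\Big\}.
\end{equation}
The choice $S=\mathcal{C}/\min_t\sigma_t^2$ makes the second constraint redundant and gives exactly the feasible set of \cite{Kim2019}. Smaller values of $S$ are also allowed. By \emph{identical channels} we mean that $\sigma_t=\sigma$ for all $t$ and $S=\mathcal{C}/\sigma^2$.

\begin{remark}[Computation]
The input consists of the signs $u_{n,t}$ and the rational numbers $\alpha_t$, $\sigma_t^2$, $\mathcal{C}$, and $S$. We neglect rounding errors in evaluating elementary functions, $\log Q$, roots of monotone functions, and singular vectors. Small probabilities are stored as logarithms. Convex programs are solved only to the accuracy stated in the proofs.
\end{remark}

\subsection{Output Amplitude}

\begin{definition}[Output Amplitude]
The output amplitude of an allocation is $Z(\brho)=Q^{-1}(P(\brho))$. We write $P^*=\min_{\cR}P$ and $Z^*=Q^{-1}(P^*)$.
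\end{definition}

The next lemma collects standard Gaussian facts. Part (a) is the Gaussian shift inequality~\cite{Kuelbs1998}. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and square roots of vectors are taken entrywise.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] $|Z(\brho)-Z(\brho')|\le\|\sqrt{\brho}-\sqrt{\brho'}\|$. Since $Z(\vect{0})=0$, we have $|Z(\brho)|\le\sqrt S$ whenever $\sum_t\rho_t\le S$.
\item[(b)] If $a\in(0,\frac12]$, $a'\in(0,1)$, $\Delta\ge0$, and $a\le e^{\Delta}a'$, then $Q^{-1}(a)\ge Q^{-1}(a')-\sqrt{2\Delta}$.
\item[(c)] $\frac23\min\{1,\sqrt\rho\}\le m(\rho)\le\sqrt\rho$, and $-\log(1-m(\rho))\le\sqrt\rho+\rho/2$.
\item[(d)] $Q(\sqrt\rho)$ is log-convex in $\rho$. In particular, $m$ is concave.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:gauss}.
\end{IEEEproof}

\section{A Two-Sided Proxy}\label{sec:proxy}

Minimizing an upper bound gives a near-optimal allocation if the bound is nearly tight at the optimum. To obtain such a bound, we condition on the outputs of a few high-SNR channels and apply a Chernoff bound to the others, separately for each data point.

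Fix $\eta\in(0,\frac1{10}]$ and suppose that $S\ge\eta^{-3}$. Let $\cH\subseteq\{1,\ldots,T\}$ have at most $\eta^{-2}$ elements, and let $\cL$ be its complement. For a pattern $v\in\{\pm1\}^{\cH}$, define
\begin{equation}
b_v=\sum_{t\in\cH}\alpha_tv_t,\qquad
\pi_{n,v}=\frac1N\prod_{t\in\cH}\frac{1+u_{n,t}v_tm_t}{2}.
\end{equation}
We call $v$ \emph{live} if $b_v\le\sum_{t\in\cL}\alpha_t$. The other patterns cannot produce an error. Given $v$, the signed vote is $W=b_v+\sum_{t\in\cL}\alpha_tY_t$. With $\tau_t(s)=\tanh(s\alpha_t)$, its Chernoff exponent at $s\ge0$ is
\begin{equation}\label{eq:Lambda}
\Lambda_{n,v}(s)=-\log\EE_n e^{-sW}=J_v(s)+\sum_{t\in\cL}g_{n,t}(s,\rho_t),
\end{equation}
where
\begin{align}
J_v(s)&=sb_v-\sum_{t\in\cL}\log\cosh(s\alpha_t),\\
g_{n,t}(s,\rho)&=-\log\big(1-u_{n,t}\,m(\rho)\,\tau_t(s)\big).
\end{align}

Only a constant number of values of $s$ will be needed. Let $V(s)=\sum_{t\in\cL}\tau_t(s)^2$ and, for live $v$, let
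\begin{equation}
I_v=\{s\ge0:\ V(s)\le12S,\ J_v(s)\ge-7S\}.
\end{equation}
This is an interval containing $0$, because $V$ is nondecreasing and $J_v$ is concave. It can be unbounded only if $b_v=\sum_{t\in\cL}\alpha_t$. If it is unbounded, we add the point $s=\infty$, at which all the functions above have finite limits.

On $I_v$, the total variation of $V$ is at most $12S$, and that of the concave function $\min\{J_v,8S\}$ is at most $23S$. We can therefore cut $I_v$ into $O(\eta^{-2})$ subintervals, on each of which $V$ varies by at most $\eta^2S$ and $\min\{J_v,8S\}$ varies by at most $\eta S$. Let $\cG_v$ be the set of their endpoints. It contains $0$ and depends on neither $\brho$ nor $n$.

\begin{definition}[Conditional Chernoff Proxy]
\begin{equation}\label{eq:proxy}
\widehat P_{\cH}(\brho)=\sum_{n=1}^N\ \sum_{v\text{ live}}\pi_{n,v}\exp\Big(-\max_{s\in\cG_v}\Lambda_{n,v}(s)\Big).
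\end{equation}
\end{definition}

\begin{theorem}[Two-Sided Bound]\label{thm:proxy}
Every $\brho\ge0$ satisfies $P(\brho)\le\widehat P_{\cH}(\brho)\le1$. If $\sum_t\rho_t\le S$ and $\rho_t\le\eta^2S$ for all $t\in\cL$, then also
\begin{equation}
\widehat P_{\cH}(\brho)\le e^{10\eta S}P(\brho).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:proxy}.
\end{IEEEproof}

\begin{remark}
Every feasible allocation meets the hypothesis with $\cH=\{t:\rho_t>\eta^2S\}$. The loss does not depend on $T$, $N$, or $\boldsymbol{\alpha}$.
\end{remark}

\section{Power Allocation for the Error Probability}\label{sec:allocation}

\subsection{Approximation Guarantee}

\begin{theorem}[Main Theorem]\label{thm:main}
For every fixed $\epsilon\in(0,1]$, there is a deterministic polynomial-time algorithm that, on every instance, returns $\brho\in\cR$ with
\begin{equation}\label{eq:main}
P(\brho)\le Q\big(Q^{-1}(P^*)-\epsilon\sqrt S\big).
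\end{equation}
In particular, $\log\big(P(\brho)/P^*\big)\le\epsilon(S+\sqrt S)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:main}, which uses two search procedures from Appendix~\ref{pf:search}.
\end{IEEEproof}

For ensembles with a margin, the loss is an arbitrarily small fraction of the optimal exponent.

\begin{corollary}\label{cor:margin}
Fix $\epsilon,\gamma\in(0,1]$ and $K\ge1$. Suppose that the channels are identical, that $\sum_t\alpha_tu_{n,t}\ge\gamma$ for all $n$, and that
\begin{equation}
S\ge4T\log(e/\gamma)\quad\text{or}\quad T\sum_t\alpha_t^2\le K.
\end{equation}
Then an allocation $\brho\in\cR$ with $P(\brho)\le(P^*)^{1-\epsilon}$ can be found in polynomial time.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{pf:margin}.
\end{IEEEproof}

The first alternative allows arbitrary coefficients, and the second allows an arbitrary SNR.

\subsection{Allocation Algorithm}

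Algorithm~\ref{algo:main} distinguishes three ranges of $S$. At low SNR, $P$ is close to a polynomial in a constant number of linear functions of $(m_1,\ldots,m_T)$, and we search over their values. In the other two ranges we approximately minimize the nonconvex proxy \eqref{eq:proxy}.

At medium SNR, the condition $V(s)\le12S$ makes $g_{n,t}$ nearly linear in $m_t$, except for the $O(S/\eta^2)$ classifiers with the largest coefficients. For fixed $\eta$, enumerating their SNRs takes time $e^{O(S)}$. This is polynomial as long as $S=O(\log N)$.

At high SNR, we let each $\rho_t$ be random, which makes the expectation of \eqref{eq:Lambda} linear in the unknown distributions. We then round these distributions to a single allocation. The rounding fails on a given data point with probability $e^{-\Omega(S)}$, so it works once $S$ exceeds a constant multiple of $\log N$. The last two methods thus cover complementary ranges.

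\begin{algorithm}
\caption{Power allocation with accuracy $\epsilon$}\label{algo:main}
\begin{algorithmic}[1]
\State Set $\eta=\epsilon^2/100$.
\If{$S<\eta^{-3}$}
\State \textbf{return} the allocation of Appendix~\ref{pf:low}.
\EndIf
\For{every $\cH$ with $|\cH|\le\eta^{-2}$}
\If{$S\le\eta^{-6}\log(2N)$}
\State List candidates as in Appendix~\ref{pf:medium}.
\Else
\State List candidates as in Appendix~\ref{pf:high}.
\EndIf
\State Give each candidate $\brho'$ the score $\widehat P_{\cH}(\brho')$.
\EndFor
\State Let $\brho'$ be a candidate of least score.
\State \textbf{return} $\brho'/(1+\eta)$ if its score is below $\frac12$, and $\vect{0}$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Running Time]
On inputs of length $\ell$, the proof gives a running time of $c(\epsilon)\,\ell^{O(\epsilon^{-20})}$. We have not optimized this bound. It establishes polynomial-time approximability, and we do not claim that the algorithm is practical.
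\end{remark}

\section{Comparison and Computational Limits}\label{sec:limits}

\subsection{Comparison with Importance Metrics}

The three allocations of \cite{Kim2019}, including the Chernoff allocation with its tuned parameter, depend on the data only through $\boldsymbol{\alpha}$ and the margins $\gamma_n=|\sum_t\alpha_tf_t(\vect{x}_n)|$. No rule of this kind satisfies \eqref{eq:main} for small $\epsilon$.

\begin{proposition}\label{prop:gap}
Consider identical channels and any allocation rule that depends only on $\boldsymbol{\alpha}$, the margins, and $S$. For every $T\ge3$ and $S>0$, there is an instance on which the mismatch probability $P$ of the rule and the optimum $P^*$ satisfy
\begin{equation}
P\ge2^{2-T}Q\left(\sqrt{\frac{S}{T-1}}\right),\qquad P^*\le2Q\left(\sqrt{\frac S2}\right).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $\boldsymbol{\alpha}=(T-2,1,\ldots,1)/(2T-3)$. Take one data point on which classifier $1$ and one classifier $j\ge2$ output $+1$, while the rest output $-1$. The vote is $+1$ with margin $1/(2T-3)$ for every $j$. The allocation therefore does not depend on $j$, and we may choose $j$ with $\rho_j\le S/(T-1)$. A mismatch occurs if output $j$ is flipped and none of the $T-2$ negative outputs is flipped. This proves the first bound. For the second, give SNR $S/2$ to each of classifiers $1$ and $j$. A mismatch then requires a flip on one of these two channels.
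\end{IEEEproof}

As $S\to\infty$, the normalized exponent $-\frac1S\log P$ of such a rule is at most $\frac1{2(T-1)}+o(1)$ on these instances. Algorithm~\ref{algo:main} attains at least $\frac14-\epsilon-o(1)$.

\subsection{Hardness of Stronger Guarantees}

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,\frac14)$. Given an instance with identical channels, total SNR $S$, and $P^*\le\delta$, it is NP-hard to find an allocation with $P(\brho)\le\frac12-\delta$, even if it may use total SNR $T^{1-\delta}S$. This holds for equal coefficients and $y_n=f(\vect{x}_n)$, with $1\le S\le T$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:hard}.
\end{IEEEproof}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm achieves \eqref{eq:main} in time polynomial in both the input length and $1/\epsilon$. Under the same assumption, there is no constant $c>0$ for which a polynomial-time algorithm achieves $P\le(P^*)^c$ on all instances, or $Z\ge cZ^*$ on all instances.
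\end{corollary}
\begin{IEEEproof}
For $\delta=0.1$ and $\epsilon=1/T$, the bound \eqref{eq:main} gives $P\le Q(Q^{-1}(0.1)-1)<0.4$ on the instances of Theorem~\ref{thm:hard}. For the other claims, choose $\delta$ so small that $\delta^c$ and $Q(cQ^{-1}(\delta))$ are both below $\frac12-\delta$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We showed that the actual error probability of a noisy weighted vote can be optimized in polynomial time, up to a loss of $\epsilon\sqrt S$ in output amplitude. The result needs no assumption on the ensemble, the data, or the SNR. Allocations based on importance metrics lack this guarantee, and a multiplicative guarantee for all instances is NP-hard. It remains open whether the degree of the running time can be made independent of $\epsilon$, and whether the result extends to multi-class voting.

\appendices

\section{Proof of Lemma~\ref{lem:gauss}}\label{pf:gauss}

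(a) We may write $Y_t=u_{n,t}\sign(\sqrt{\rho_t}+G_t)$ for a standard Gaussian vector $\vect{G}$. Hence $P(\brho)=\EE\varphi(\sqrt{\brho}+\vect{G})$, where $\varphi:\mathbb{R}^T\to[0,1]$ does not depend on $\brho$. View $\varphi$ as a test between two Gaussian distributions. The Neyman--Pearson lemma gives $P(\brho')\le Q(Z(\brho)-\|\sqrt{\brho}-\sqrt{\brho'}\|)$. The same holds with $\brho$ and $\brho'$ exchanged.

(b) Let $\psi=-\log Q$. This function is increasing and convex, and the usual bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
z\le\psi'(z)\le z+1\qquad(z\ge0).
\end{equation}
Put $z=Q^{-1}(a)\ge0$ and $z'=Q^{-1}(a')$. If $z'>z$, then $\Delta\ge\psi(z')-\psi(z)\ge(z'^2-z^2)/2\ge(z'-z)^2/2$.

(c) On $[0,\infty)$, the function $1-2Q(z)$ is increasing and concave. It vanishes at $0$, has slope less than $1$, and exceeds $2/3$ at $z=1$. This proves the first claim. The second follows from \eqref{eq:mills}, since $-\log(1-m(\rho))=\psi(\sqrt\rho)-\psi(0)$.

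(d) Craig's formula~\cite{Craig1991} states that $Q(\sqrt\rho)=\frac1\pi\int_0^{\pi/2}e^{-\rho/(2\sin^2\theta)}d\theta$. Mixtures of log-convex functions are log-convex.

\section{Proof of Theorem~\ref{thm:proxy}}\label{pf:proxy}

We need a converse to the Chernoff bound that also controls the size of the parameter $s$.

\begin{lemma}\label{lem:tilt}
Let $Y_t$ be finitely many independent signs with means $\mu_t=\tanh\theta_t$, where $2|\theta_t|\le M$. Put $\kappa=2+2M$, $W=b+\sum_t\alpha_tY_t$, and $\Lambda(s)=-\log\EE e^{-sW}$. If $E\ge0$ and $0<\Pr(W\le0)\le e^{-E}$, then some $s\in[0,\infty)$ satisfies
\begin{align}
\Lambda(s)&\ge E-4\sqrt{\kappa E}-1,\label{eq:tilt1}\\
\Big(\sum_t\tanh^2(s\alpha_t)\Big)^{1/2}&\le2\|\boldsymbol{\mu}\|+\sqrt{2E}.\label{eq:tilt2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Consider the tilted law whose log-likelihood ratio to the original law is $R_s=\Lambda(s)-sW$. Under it, the $Y_t$ are independent with means $\mu_t(s)=\tanh(\theta_t-s\alpha_t)$. Its relative entropy to the original law is
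\begin{equation}
D(s)=\EE_sR_s=\sum_t\int_0^{s\alpha_t}x\sech^2(\theta_t-x)\,dx .
\end{equation}
We claim that
\begin{equation}\label{eq:var}
\mathrm{Var}_s(R_s)=\sum_t(s\alpha_t)^2\sech^2(\theta_t-s\alpha_t)\le\kappa D(s).
\end{equation}
We compare the sums term by term, writing $a=s\alpha_t$ and $\theta=\theta_t$. If $a\ge2|\theta|$, then $|\theta-x|\le|\theta-a|$ on $[0,a]$, so the integral is at least $\frac{a^2}2\sech^2(\theta-a)$. Otherwise $a\le M$. Since $\log\sech^2$ is $2$-Lipschitz, the integral is at least $\sech^2(\theta-a)$ times
\begin{equation}
\int_0^axe^{-2(a-x)}dx=\frac{2a-1+e^{-2a}}4\ge\frac{a^2}{2+2a}\ge\frac{a^2}{\kappa}.
\end{equation}
Here we used $e^{-2a}\ge\frac{1-a}{1+a}$. This proves \eqref{eq:var}.

Put $\Delta=2\sqrt{\kappa E}$ and $D_0=E-\Delta-1$. If $D_0\le0$, take $s=0$. Otherwise, note that the outcome with all $Y_t=-1$ belongs to the event $\{W\le0\}$. Hence
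\[
\lim_{s\to\infty}D(s)=-\log\Pr(\text{all }Y_t=-1)\ge E,
\]
and we can choose a finite $s$ with $D(s)=D_0$.

By \eqref{eq:var} and Chebyshev's inequality, the event $\{|R_s-D_0|\le\Delta\}$ has tilted probability at least $3/4$. Its original probability is therefore at least $\frac34e^{-D_0-\Delta}=\frac34e^{1-E}>e^{-E}$. It must contain an outcome with $W>0$. At that outcome, $\Lambda(s)=R_s+sW\ge D_0-\Delta$, which is \eqref{eq:tilt1}.

Finally, subadditivity of $\tanh$ on $[0,\infty)$ gives
\[
\tanh(s\alpha_t)\le|\mu_t|+|\mu_t(s)|\le2|\mu_t|+|\mu_t-\mu_t(s)|.
\]
Pinsker's inequality, applied to each coordinate, gives $\sum_t(\mu_t-\mu_t(s))^2\le2D(s)\le2E$. This proves \eqref{eq:tilt2}.
\end{IEEEproof}

We now prove the theorem. Chernoff's inequality gives $P\le\widehat P_{\cH}$, and $0\in\cG_v$ gives $\widehat P_{\cH}\le1$.

We have $\log(1+m\tau)\le m\tau$, and convexity in $\tau$ gives $-\log(1-m\tau)\le-\tau\log(1-m)$. By Lemma~\ref{lem:gauss}(c),
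\begin{equation}\label{eq:g}
|g_{n,t}(s,\rho)|\le\tau_t(s)\Big(\sqrt\rho+\frac\rho2\Big)\le\rho+\frac{\tau_t(s)^2}2 .
\end{equation}
Suppose that $\brho$ meets the hypothesis. Then
\begin{equation}\label{eq:7S}
|\Lambda_{n,v}(s)-J_v(s)|\le7S\quad\text{whenever }V(s)\le12S.
\end{equation}

Fix $n$ and a live $v$, and let $E=\min\{S,-\log\Pr_n(W\le0)\}$. We show that
\begin{equation}\label{eq:gridclaim}
\max_{s'\in\cG_v}\Lambda_{n,v}(s')\ge E-9\eta S.
\end{equation}
By Lemma~\ref{lem:gauss}(c), $\|\boldsymbol{\mu}\|\le\sqrt S$ and $\log\frac{1+m_t}{1-m_t}\le\rho_t+2$. Thus Lemma~\ref{lem:tilt} applies with $\kappa=2\eta^2S+6\le3\eta^2S$. Since $\eta S\ge100$, it gives an $s$ with
\[
\Lambda_{n,v}(s)\ge E-7\eta S,\qquad V(s)\le(2+\sqrt2)^2S\le12S.
\]
If $\Lambda_{n,v}(s)\le0$, then $s'=0$ proves \eqref{eq:gridclaim}. Otherwise $s\in I_v$ by \eqref{eq:7S}. Let $s'\in\cG_v$ be the right endpoint of a subinterval containing $s$.

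If $J_v(s)\ge8S$, then $J_v(s')\ge8S-\eta S$, and \eqref{eq:7S} gives $\Lambda_{n,v}(s')\ge S-\eta S\ge E-\eta S$.

If $J_v(s)<8S$, then $J_v(s')\ge J_v(s)-\eta S$. As $s$ increases to $s'$, the terms $g_{n,t}$ with $u_{n,t}=1$ do not decrease. The other terms decrease in total by at most
\[
\sum_{t\in\cL}m_t\big(\tau_t(s')-\tau_t(s)\big)\le\sqrt S\sqrt{V(s')-V(s)}\le\eta S,
\]
where we used $(\tau'-\tau)^2\le\tau'^2-\tau^2$ for $\tau'\ge\tau\ge0$. This proves \eqref{eq:gridclaim}.

Lemma~\ref{lem:gauss}(a), \eqref{eq:mills}, and $S\ge1000$ give
\begin{equation}\label{eq:floor}
P(\brho)\ge Q(\sqrt S)\ge e^{-S}.
\end{equation}
Since $e^{-E}\le\Pr_n(W\le0)+e^{-S}$, substituting \eqref{eq:gridclaim} into \eqref{eq:proxy} yields
\[
\widehat P_{\cH}\le e^{9\eta S}(2P+e^{-S})\le3e^{9\eta S}P\le e^{10\eta S}P.
\]

\section{Two Search Procedures}\label{pf:search}

The first procedure is the perceptron covering argument; compare \cite{Zhang2002,Diakonikolas2020}.

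\begin{lemma}\label{lem:cover}
Let $\mathcal{K}$ be a compact convex set that contains $\vect{0}$ and lies in the ball of radius $R$ about $\vect{0}$. Let $\mathcal{U}$ be a finite set of vectors, and let $\delta\in(0,1)$. One can list at most $(2|\mathcal{U}|+1)^{\lceil2/\delta^2\rceil}$ points of $\mathcal{K}$, using at most that many approximate projections onto $\mathcal{K}$, so that every $\vect{m}^\circ\in\mathcal{K}$ has a listed point $\vect{m}$ with
\begin{equation}\label{eq:cover}
|\langle\vect{a},\vect{m}-\vect{m}^\circ\rangle|\le\delta R\|\vect{a}\|\quad\text{for all }\vect{a}\in\mathcal{U}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume that $\mathcal{U}$ consists of unit vectors. List the nodes of the following tree of depth $\lceil2/\delta^2\rceil$. The root is $\vect{0}$. The children of $\vect{m}$ are points of $\mathcal{K}$ within $\delta^2R/8$ of the projections of $\vect{m}\pm\delta R\vect{a}$, for $\vect{a}\in\mathcal{U}$.

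Suppose that $\|\vect{m}-\vect{m}^\circ\|\le R$ and that \eqref{eq:cover} fails for $\vect{a}$. One of the two steps $\pm\delta R\vect{a}$ reduces the squared distance to $\vect{m}^\circ$ by more than $\delta^2R^2$. Exact projection does not increase this distance, and the projection error adds at most $\delta^2R^2/2$ to its square. The squared distance is at most $R^2$ at the root. Following such steps, we thus reach a node of the tree that satisfies \eqref{eq:cover}.
\end{IEEEproof}

We apply this lemma with $R=\sqrt S$ to the image of $\cR$ under $\brho\mapsto(m(\rho_t))_t$. This image is convex because $m^{-1}$ is convex, and it lies in the required ball by Lemma~\ref{lem:gauss}(c). Projection onto it is a separable convex program with two budget constraints. The same is true in the remaining coordinates after some SNRs are fixed at feasible values.

The second procedure handles the maximum over $s$ in \eqref{eq:proxy}. A \emph{clause} is a list of at most $k$ inequalities $\langle\vect{a},\vect{z}\rangle\ge c$ with $\|\vect{a}\|_\infty\le1$. It holds if at least one of them holds. It \emph{holds within $\eta$} if at least one holds after $c$ is lowered by $\eta$.

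\begin{lemma}\label{lem:branch}
Let $\mathcal{Z}$ be a polytope in the probability simplex of $\mathbb{R}^D$, and let a finite set of clauses be given, with $k,D\ge2$. There is a procedure that solves $k^{O(\eta^{-2}\log D)}$ convex programs and either reports failure or returns a point of $\mathcal{Z}$ at which all clauses hold within $\eta$. It does not fail if all clauses hold at some point of $\mathcal{Z}$.
\end{lemma}
\begin{IEEEproof}
We search a tree of polytopes with root $\mathcal{Z}$, discarding empty ones. At each node, compute a point $\vect{z}$ whose Shannon entropy $\Ent(\vect{z})$ is within $\eta^2/8$ of the maximum $h$ on that node. If all clauses hold within $\eta$, return $\vect{z}$. Otherwise choose a clause that does not. For each of its inequalities, create a child by adding that inequality.

Every point $\vect{z}'$ of a child has $\|\vect{z}'-\vect{z}\|_1>\eta$. Pinsker's inequality gives
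\[
h\ge\Ent\Big(\frac{\vect{z}+\vect{z}'}2\Big)\ge\frac{\Ent(\vect{z})+\Ent(\vect{z}')}2+\frac{\eta^2}8,
\]
so $\Ent(\vect{z}')\le h-\eta^2/8$. The depth is therefore at most $8\eta^{-2}\log D+1$. If a node contains a point at which all clauses hold, then either the procedure returns at that node or some child contains the point. This proves the last claim.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $\eta=\epsilon^2/100$ and let $\brho^*\in\cR$ be optimal. We show that the output has $Z\ge Z^*-\epsilon\sqrt S$, which is \eqref{eq:main}. The second assertion then follows from the convexity of $\psi$, \eqref{eq:mills}, and $0\le Z^*\le\sqrt S$:
\[
\psi(Z^*)-\psi(Z)\le\epsilon\sqrt S\,\psi'(Z^*)\le\epsilon\sqrt S(\sqrt S+1).
\]

\subsection{Low SNR}\label{pf:low}

Suppose that $S<S_0=\eta^{-3}$. Put $\Gamma=e^{S_0}$ and $\delta=\epsilon/(11\Gamma^2)$. For $A\subseteq\{1,\ldots,T\}$, write $\vect{m}^A=\prod_{t\in A}m_t$. Let $\widehat h(A)$ be the Fourier coefficients of $h(\vect{y})=\sign(\sum_t\alpha_ty_t)$ on the cube, with $\sign(0)=0$. By independence,
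\begin{equation}
1-2P=F(\vect{m}):=\sum_Ac_A\vect{m}^A,
\end{equation}
where $c_A=\widehat h(A)\frac1N\sum_n\prod_{t\in A}u_{n,t}$. We have $c_\emptyset=0$ because $h$ is odd, and $\sum_Ac_A^2\le1$ by Parseval's identity. On the ball $\|\vect{m}\|\le\sqrt S$,
\begin{equation}\label{eq:levels}
\sum_{|A|=k}(\vect{m}^A)^2\le\frac{S^k}{k!}.
\end{equation}

Choose $d=O(S_0)$ with $\sum_{k>d}S_0^{k-1}/k!\le\delta^2$. For $|A|\le d$, conditioning on the coordinates in $A$ expresses $\widehat h(A)$ through $2^{|A|+1}$ normalized counts of knapsack solutions. Such counts can be approximated deterministically to relative error $\xi$ in time polynomial in the input length and $1/\xi$~\cite[Theorem 1.1]{Stefankovic2012}. Taking $\xi=\delta(T+1)^{-d}$, we obtain numbers $\widetilde c_A$, for $1\le|A|\le d$, with $\sum(\widetilde c_A-c_A)^2\le\delta^2$. Let $\widetilde F$ be the polynomial with these coefficients. By \eqref{eq:levels} and the Cauchy--Schwarz inequality, on the ball we have
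\begin{equation}\label{eq:Ferr}
|F-\widetilde F|\le\delta\sqrt S+\delta\sqrt{e^S-1}\le2\Gamma\delta\sqrt S.
\end{equation}

For $|A|<d$, define $\phi_A(\vect{m})=\sqrt{|A|+1}\,\vect{m}^A$. Define a matrix $B$ by $B_{t,A}=\widetilde c_{A\cup\{t\}}/\sqrt{|A|+1}$ if $t\notin A$, and $B_{t,A}=0$ otherwise. Then $\nabla\widetilde F=B\boldsymbol{\phi}$. Moreover,
\[
\|B\|_{\mathrm F}^2=\sum_A\widetilde c_A^{\,2}\le4,\qquad\|\boldsymbol{\phi}\|^2\le(1+S)e^S\le\Gamma^2.
\]
Let $\mathcal{U}$ consist of the unit left singular vectors of $B$ with singular value at least $\delta$. There are at most $4/\delta^2$ of them. Apply Lemma~\ref{lem:cover} to $\mathcal{U}$ and the image of $\cR$, and return the allocation of the listed point with the largest $\widetilde F$.

Let $\vect{m}^*$ be the image of $\brho^*$. For some listed $\vect{m}$, the difference $\vect{w}=\vect{m}-\vect{m}^*$ satisfies
\[
\|B^{\mathsf T}\vect{w}\|^2\le4\delta^2S+\delta^2\|\vect{w}\|^2\le8\delta^2S.
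\]
Integrating the gradient along the segment gives $|\widetilde F(\vect{m})-\widetilde F(\vect{m}^*)|\le3\Gamma\delta\sqrt S$. By \eqref{eq:Ferr}, the returned allocation has $P\le P^*+\frac72\Gamma\delta\sqrt S$. On $[-\sqrt{S_0},\sqrt{S_0}]$, which contains $Z$ and $Z^*$, we have $|Q'|\ge1/(3\Gamma)$. Hence $Z^*-Z\le11\Gamma^2\delta\sqrt S=\epsilon\sqrt S$.

\subsection{Reduction to the Proxy}

From now on $S\ge\eta^{-3}$. The algorithm tries polynomially many sets $\cH$, one of which is
\[
\cH^*=\{t:\rho_t^*>\eta^2S\}.
\]
In the next two subsections, all candidates lie in $(1+\eta)\cR$. We show that there are an allocation $\brho^\circ$ with $0\le\brho^\circ\le\brho^*$ and a candidate $\brho'$, listed for $\cH^*$, such that
\begin{align}
\|\sqrt{\brho^*}-\sqrt{\brho^\circ}\|&\le4\eta\sqrt S,\label{eq:goal1}\\
\widehat P_{\cH^*}(\brho')&\le e^{12\eta S}\widehat P_{\cH^*}(\brho^\circ).\label{eq:goal2}
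\end{align}

These two inequalities suffice. Let $a$ be the smaller of $1/2$ and the least score. Theorem~\ref{thm:proxy} and \eqref{eq:goal2} give $a\le e^{22\eta S}P(\brho^\circ)$. Every score is an upper bound on the error probability of its candidate. Dividing a candidate by $1+\eta$ makes it feasible and moves its square root by at most $\eta\sqrt S$. Thus, whichever output is chosen, Lemma~\ref{lem:gauss}(a), (b) and \eqref{eq:goal1} give
\begin{align*}
Z&\ge Q^{-1}(a)-\eta\sqrt S\\
&\ge Z(\brho^\circ)-\sqrt{44\eta S}-\eta\sqrt S\\
&\ge Z^*-(5\eta+\sqrt{44\eta})\sqrt S\ \ge\ Z^*-\epsilon\sqrt S.
\end{align*}

\subsection{Medium SNR}\label{pf:medium}

Suppose that $S\le\eta^{-6}\log(2N)$. Given $\cH$, let $\mathcal{A}$ consist of the $\min\{|\cL|,\lceil12S/\eta^2\rceil\}$ members of $\cL$ with the largest coefficients. Let $\mathcal{B}=\cL\setminus\mathcal{A}$. Every grid point $s$ has $V(s)\le12S$, so
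\begin{equation}\label{eq:smalltau}
\tau_t(s)\le\eta\qquad\text{for all }t\in\mathcal{B}\text{ and }s\in\textstyle\bigcup_v\cG_v.
\end{equation}

Enumerate all assignments $\sqrt{\rho_t}=j_t\eta^2$ on $\cH\cup\mathcal{A}$, with integers $j_t\ge0$, that respect both budgets. We have $|\cH\cup\mathcal{A}|\le13S/\eta^2$ and $\sum_tj_t\le\sum_tj_t^2\le S/\eta^4$. The number of assignments is therefore at most
\[
2^{13S/\eta^2+S/\eta^4}\le(2N)^{2\eta^{-10}}.
\]
For each assignment, apply Lemma~\ref{lem:cover} with $\delta=\eta$ to the set of vectors $(m_t)_{t\in\mathcal{B}}$ of its feasible completions. Take for $\mathcal{U}$ the vectors $(u_{n,t}\tau_t(s))_{t\in\mathcal{B}}$, over all $n$ and all grid points $s$. There are $O(N2^{\eta^{-2}}\eta^{-2})$ of them, each of norm at most $\sqrt{12S}$. The listed completions are the candidates. Their number is polynomial.

Now take $\cH=\cH^*$. Obtain $\brho^\circ$ from $\brho^*$ by rounding $\sqrt{\rho_t^*}$ down to a multiple of $\eta^2$ for $t\in\cH\cup\mathcal{A}$. This moves $\sqrt{\brho^*}$ by at most $\eta\sqrt{13S}$, which proves \eqref{eq:goal1}. Some candidate $\brho'$ agrees with $\brho^\circ$ on $\cH\cup\mathcal{A}$ and satisfies
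\[
\Big|\sum_{t\in\mathcal{B}}u_{n,t}\tau_t(s)(m'_t-m^\circ_t)\Big|\le\sqrt{12}\,\eta S
\]
for all $n$ and all grid points $s$. For $|x|\le1/2$ we have $x\le-\log(1-x)\le x+x^2$. By \eqref{eq:smalltau}, passing from $\brho^\circ$ to $\brho'$ lowers each $\Lambda_{n,v}(s)$ by at most $\sqrt{12}\,\eta S+\eta^2S\le4\eta S$. The weights $\pi_{n,v}$ do not change. This proves \eqref{eq:goal2}.

\subsection{High SNR}\label{pf:high}

Suppose that $S>\eta^{-6}\log(2N)$. Since $\eta\le1/10$, we have $\eta^{-3}/4\ge1+\eta^{-2}+\log_2(2/\eta)$, and hence
\begin{equation}\label{eq:union}
\big(N2^{\eta^{-2}}+1\big)e^{-\eta^3S/4}\le\eta/2.
\end{equation}
Define the set of levels
\[
\mathcal{X}=\{j^2\eta^2S/T:\ j=0,1,\ldots,\lfloor\sqrt T/\eta\rfloor\}.
\]
Obtain $\brho^\circ$ by rounding each $\rho_t^*$ down to a level. Each square root moves by at most $\eta\sqrt{S/T}$, so \eqref{eq:goal1} holds.

Given $\cH$, enumerate levels $\rho_t\in\mathcal{X}$ for $t\in\cH$, and a target $E\in[0,S]$ that is a multiple of $\eta S$. There are polynomially many such guesses. Call a guess \emph{correct} if $\cH=\cH^*$, the levels agree with $\brho^\circ$, and
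\begin{equation}\label{eq:target}
E\le-\log\widehat P_{\cH^*}(\brho^\circ)<E+\eta S.
\end{equation}
A correct guess exists by Theorem~\ref{thm:proxy} and \eqref{eq:floor}. Each guess yields at most one candidate, in three steps.

\emph{Step 1 (Relaxation).} We seek distributions $q_t$ on $\mathcal{X}$ for $t\in\cL$. Let $X_t\sim q_t$, and let $X_t=\rho_t$ for $t\in\cH$. We require that $(\EE X_t)_t\in\cR$. For each $n$ and each live $v$, we also require that some $s\in\cG_v$ satisfy
\begin{equation}\label{eq:clause}
-\log\pi_{n,v}+J_v(s)+\sum_{t\in\cL}\EE g_{n,t}(s,X_t)\ge E.
\end{equation}
For a correct guess, the point masses at $\rho_t^\circ$ meet these requirements, because every term of $\widehat P_{\cH^*}(\brho^\circ)$ is at most $e^{-E}$.

Let $\bar s$ be the largest point of $\bigcup_v\cG_v$. For $t\in\cL$ and $x\in\mathcal{X}$, change variables to
\begin{equation}
z_{t,x}=\frac{x+\tau_t(\bar s)^2/2+S/T}{8S}\,q_t(x).
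\end{equation}
These variables sum to at most $(S+6S+S)/(8S)=1$. After adding a slack coordinate, the normalization of the $q_t$ and the two budgets define a polytope in a simplex of dimension $D=O(T^{3/2}/\eta)$. By \eqref{eq:g}, dividing \eqref{eq:clause} by $8S$ gives a linear inequality in $\vect{z}$ with coefficients in $[-1,1]$.

Apply Lemma~\ref{lem:branch} with $k=O(\eta^{-2})$. It solves $D^{O(\eta^{-2}\log k)}$ programs, a polynomial number. If it fails, discard the guess; this does not happen for a correct guess. Otherwise we obtain distributions $q_t$ and points $s_{n,v}\in\cG_v$ that satisfy \eqref{eq:clause} with $E-8\eta S$ in place of $E$.

\emph{Step 2 (Removing large fluctuations).} Sampling directly from the $q_t$ would not give enough concentration, since $X_t$ can be as large as $S$. For $t\in\cL$, put $\lambda_t=\min\{1,\eta\,\EE X_t\}$. Realize $X_t$ as a nondecreasing function of a uniform variable $U_t\in(0,1)$, independently over $t$. On the event $\{U_t>1-\lambda_t\}$, replace $X_t$ by its conditional mean on that event. Call the result $X'_t$, and let $X_t'=\rho_t$ for $t\in\cH$.

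We have $\EE X'_t=\EE X_t$. If $\lambda_t\in\{0,1\}$, then $X'_t$ is constant. Otherwise its largest value is the conditional mean, so
\begin{equation}\label{eq:bounded}
0\le X'_t\le\EE X_t/\lambda_t=1/\eta.
\end{equation}

If $u_{n,t}=1$, then
\[
g_{n,t}(s,\rho)=-\log\big(1-\tau_t(s)+2\tau_t(s)Q(\sqrt\rho)\big).
\]
This is concave in $\rho$ by Lemma~\ref{lem:gauss}(d), since sums of log-convex functions are log-convex. By Jensen's inequality, the replacement does not lower its expectation. If $u_{n,t}=-1$, then $g_{n,t}$ takes values in $[-\log2,0]$, so the replacement lowers its expectation by at most $\lambda_t$. Since $\sum_t\lambda_t\le\eta S$, the variables $X'_t$ satisfy \eqref{eq:clause} at $s_{n,v}$ with $E-9\eta S$ in place of $E$.

\emph{Step 3 (Rounding).} Consider the sum
\[
\sum_t(X'_t-\EE X'_t)
\]
and, for each $n$ and each live $v$, the sum
\[
\sum_{t\in\cL}\big(\EE g_{n,t}(s_{n,v},X'_t)-g_{n,t}(s_{n,v},X'_t)\big).
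\]
Denote these sums by $\Xi_i$. There are at most $N2^{\eta^{-2}}+1$ of them, and constant variables $X'_t$ contribute nothing to them.

For the other variables, \eqref{eq:g} and \eqref{eq:bounded} show that both $X'_t$ and $|g_{n,t}(s,X'_t)|$ are at most $\sqrt{X'_t/\eta}\le1/\eta$. Also, each $g_{n,t}$ has a fixed sign. Thus each $\Xi_i$ is a sum of independent centered terms of absolute value at most $1/\eta$, with total variance at most $S/\eta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}
\EE e^{\frac{\eta^2}2(\Xi_i-\eta S)}\le e^{\eta^3S/4-\eta^3S/2}=e^{-\eta^3S/4}.
\end{equation}
Define
\begin{equation}
\Phi=\frac{\sum_t\sigma_t^2X'_t}{(1+\eta)\mathcal{C}}+\sum_ie^{\frac{\eta^2}2(\Xi_i-\eta S)}.
\end{equation}
By \eqref{eq:union}, $\EE\Phi\le\frac1{1+\eta}+\frac\eta2<1$. The $X'_t$ are independent and have supports of polynomial size, so conditional expectations of $\Phi$ can be computed in polynomial time. As in \cite{Raghavan1988}, fix the variables one at a time without increasing the conditional expectation. The resulting values form the candidate $\brho'$, and they satisfy $\Phi<1$.

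Every term of $\Phi$ is then less than $1$. Hence $\brho'\in(1+\eta)\cR$, and every term of $\widehat P_{\cH}(\brho')$ is at most $e^{-E+10\eta S}$. By \eqref{eq:union}, there are at most $e^{\eta S}$ terms. For a correct guess, \eqref{eq:target} now gives
\[
\widehat P_{\cH^*}(\brho')\le e^{-E+11\eta S}\le e^{12\eta S}\widehat P_{\cH^*}(\brho^\circ).
\]
This is \eqref{eq:goal2}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Proof of Corollary~\ref{cor:margin}}\label{pf:margin}

We first show that $P^*\le e^{-cS}$ for a constant $c=c(\gamma,K)>0$.

Suppose that $S\ge4T\log(e/\gamma)$, and set $\rho_t=\frac S{2T}+\frac{S\alpha_t}2$. An error requires flipped outputs whose coefficients sum to at least $\gamma/2$. We use the Chernoff bound with parameter $S/4$, as in \cite[Theorem 2]{Kim2019}. Since $p_t\le\frac12e^{-\rho_t/2}$ and $T\le S/4$,
\begin{align*}
\log P&\le-\frac{\gamma S}8+\sum_tp_te^{S\alpha_t/4}\\
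&\le-\frac{\gamma S}8+\frac{\gamma T}{2e}\le-\frac{\gamma S}{16}.
\end{align*}

Otherwise $S<4T\log(e/\gamma)$ and $T\sum_t\alpha_t^2\le K$. Set $\rho_t=S/T$ and $m=m(S/T)$. Lemma~\ref{lem:gauss}(c) gives $m^2\ge S/(9T\log(e/\gamma))$. On each data point, the signed vote has mean at least $m\gamma$. By Hoeffding's inequality,
\[
\log P\le-\frac{m^2\gamma^2}{2\sum_t\alpha_t^2}\le-\frac{\gamma^2S}{18K\log(e/\gamma)}.
\]

Since also $P^*\le1/2$, we have $-\log P^*\ge c'\max\{1,S\}$ with $c'=\min\{c,\log2\}$. Theorem~\ref{thm:main} with accuracy $\epsilon c'/2$ gives $\log(P/P^*)\le\epsilon c'\max\{1,S\}\le-\epsilon\log P^*$.

\section{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}

We use the following result of Feldman, Guruswami, Raghavendra, and Wu~\cite[Theorem 1.1]{Feldman2012}. For every constant $\xi>0$, given labeled examples on the Boolean cube such that some conjunction of literals agrees with a $1-\xi$ fraction of them, it is NP-hard to find a halfspace that agrees with a $\frac12+\xi$ fraction.

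Take $\xi=\delta/2$. Write the examples as $(\vect{a}_n,y_n)\in\{\pm1\}^D\times\{\pm1\}$, where one coordinate of $\vect{a}_n$ is the constant $1$. Every conjunction can be written as $\sign\langle\vect{w},\vect{a}\rangle$ with $\|\vect{w}\|\le D$ and $|\langle\vect{w},\vect{a}\rangle|\ge1$: add its $k$ literals, as signs, and subtract $k-1$. Let $\vect{w}$ represent the promised conjunction.

Set $\lambda=\lceil\sqrt{6D\log(2/\delta)}\rceil$, $S=3\lambda^2D^2$, and $T=2DM+1$. Choose the integer $M$, polynomial in $D$, so that $\lambda D/\sqrt M\le2/3$, $2S\le T^\delta$, and $T$ exceeds a sufficiently large constant depending on $\delta$.

The data points are $\vect{x}_n=(\vect{a}_n,y_n)$. For each coordinate $i$, the ensemble has $M$ classifiers that output $a_i$ and $M$ that output $-a_i$. One further classifier outputs $y$. All coefficients are equal, so the noise-free vote is $f(\vect{x}_n)=y_n$.

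We first check that $P^*\le\delta$. For each $i$ with $w_i\ne0$, give the $M$ classifiers that output $\sign(w_i)a_i$ the SNR at which $m_t=\lambda|w_i|/\sqrt M$. Give no power to the others. Since $m_t\le2/3<m(1)$, Lemma~\ref{lem:gauss}(c) gives $\rho_t\le\frac94m_t^2$. The total SNR is thus at most $S$. On an example that agrees with the conjunction, $\sum_tY_t$ has mean at least $\lambda\sqrt M$. Hoeffding's inequality and $T\le3DM$ bound its error probability by $e^{-\lambda^2M/(2T)}\le\delta/2$. Hence $P^*\le\delta$.

Now consider any allocation of total SNR at most $T^{1-\delta}S\le T/2$. The variance of $\sum_tY_t$ is
\[
\nu^2=\sum_t(1-m_t^2)\ge T/2,
\]
and it is the same for all data points. The mean is within $1$ of $y_n\langle\vect{w}',\vect{a}_n\rangle$. Here $w'_i$ is the sum of $m_t$ over the classifiers that output $a_i$, minus the sum over those that output $-a_i$. The third absolute central moments sum to at most $2\nu^2$. The Berry--Esseen theorem therefore gives
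\[
P=\frac1N\sum_n\Pr\big(y_n(\langle\vect{w}',\vect{a}_n\rangle+\nu G)<0\big)+O(T^{-1/2}),
\]
where $G$ is standard Gaussian. This remains true if $\vect{w}'$ is replaced by a rational vector at $\ell_1$ distance at most $1$.

The main term is the average error of the halfspaces with normal $\vect{w}'$ and a random threshold. If $P\le\frac12-\delta$, then some threshold has error at most $\frac12-\delta/2$. We can find it by sorting the values $\langle\vect{w}',\vect{a}_n\rangle$, which solves the NP-hard problem above.

\end{document}
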